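\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{tikz}
\usetikzlibrary{calc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\chn}{\varphi}
\newcommand{\rf}{\gamma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Dest}{\mathcal{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}

\title{Evidence v. Regress: Which Priors Can Be Hacked Forever?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prior hacking runs Jeffrey's update backward. For a strictly positive channel this can be repeated without end, but when the channel has zero entries the hacker may run out of justifications. We ask which priors can be hacked forever, and whether evidence can be chosen so that none can. Both questions are governed by a simplicial complex, formed by the sets of inputs that can be dismissed without making any output impossible. The forever-hackable priors have the cohomology of its suspension, whatever the evidence and the nonzero entries of the channel. Evidence can stop every hacker only if the complex is collapsible. This is sharp: every complex belongs to a channel for which the choice of evidence alone realizes the critical faces of any discrete Morse function as the destinations of prior hacking. Deciding whether a channel admits hack-proof evidence is therefore NP-hard. For totally balanced channels it is a matter of parity. In particular, a blur of width $k$ on $d$ pixels admits such evidence exactly when $d\not\equiv1,2\pmod{k+1}$.
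\end{abstract}

\maketitle

\section{Introduction}

An agent who is asked to justify a belief may exhibit a prior from which that belief follows by Bayesian updating. Choosing this prior after the conclusion has been fixed is called \emph{prior hacking} \cite{AS}. The prior may then be challenged in its turn, and a regress of justifications begins. For Jeffrey's update with a fixed channel and fixed evidence, this regress is the Richardson--Lucy, or expectation--maximization, iteration \cite{Richardson,Lucy,SheppVardi} run backward.

Aw, Wang and Sidajaya \cite{AWS} recently determined where the regress leads when the channel is strictly positive and invertible. Every interior prior approaches a fixed point, and almost every one approaches a pure state. They call the basins of the pure states \emph{Bayes phases}, and those of the mixed boundary fixed points \emph{separatrices}. They also introduce an agent, Eve, who chooses the evidence in order to steer a population of hackers.

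Strict positivity says that no observation ever excludes a hypothesis, and it guarantees that the regress never breaks down. Many channels are not like this. Blurs of finite width and tomographic projections have zero entries, and some conclusions then have no justification at all. Whether \emph{one} hack is possible is a matrix scaling problem, decided by finitely many linear conditions \cite[Theorems 1 and 2]{AS}. These conditions do not say whether the hacked prior can be hacked again. Which beliefs, then, can be hacked forever? And can Eve, instead of steering the hackers, choose evidence that eventually stops all of them?

We show that the answers are topological. The sets of inputs that an agent can dismiss while still explaining every output form a simplicial complex $K_\chn$, which depends only on where the zeros of the channel $\chn$ lie. This complex determines the cohomology of the set of forever-hackable priors. A complex is that of a channel for which Eve can stop every hacker if and only if it is collapsible. More generally, for injective channels with a given complex, the families of faces at which hacking can end are exactly the families of critical faces of its discrete Morse functions \cite{Forman,Chari}. No genericity is assumed.

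Several of the tools have precedents. That a convex program sorts the faces of a simplex into intervals, and so defines a discrete Morse function, is an idea we take from Bauer and Edelsbrunner \cite{BE}; see also \cite{AB}. Our cohomology computation is in the spirit of the shape index of Robbin and Salamon \cite{RS}. The counting in our parity criterion follows the kind of reduction that Ehrenborg and Hetyei applied to forests and interval families \cite{EH}. To our knowledge, the connection with Bayesian trajectories, the realization theorem and the construction of hack-proof evidence are new.

Section~\ref{sec:regress} identifies the limits of an infinite regress (Theorem~\ref{thm:limits}) and the topology of the priors that admit one (Theorem~\ref{thm:topology}). Section~\ref{sec:eve} gives the obstruction to stopping every hacker (Theorem~\ref{thm:morse}), proves that it is sharp (Theorem~\ref{thm:universal}), and solves Eve's problem for totally balanced channels (Theorem~\ref{thm:parity}). Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the results and what remains open. The main text carries sketches, and the full proofs are in Appendix~\ref{app:proofs}.

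\section{Trajectory Properties of an Infinite Regress}\label{sec:regress}

Let $\chn(y|x)$ be a channel from a finite set $X$ of $d\ge2$ inputs to a finite set $Y$ of outputs. It need not be square, and it is injective as a linear map only when we say so. Write
\begin{equation}
A_y=\{x:\chn(y|x)>0\}
\end{equation}
for the inputs that can produce $y$. Throughout, every $A_y$ is nonempty and the evidence $q$ is a full-support distribution on $Y$. We also take every channel to be \emph{connected}: $X$ cannot be split into two nonempty parts with each $A_y$ inside one part. Otherwise the channel is a direct sum, and the update simply forgets the relative weights of the summands.

Let $\Delta$ be the simplex of priors, let $\Delta_S$ be the face of priors supported in $S\subseteq X$, and write $\rf(S)=\sum_{x\in S}\rf(x)$. We call $S$ a \emph{cover} if it meets every $A_y$. The divergence
\begin{equation}
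\D(\rf)=D_{\mathrm{KL}}(q\Vert\chn\rf)
\end{equation}
is finite exactly on the set $\Omega$ of priors whose support is a cover. There, Jeffrey's update is $[F(\rf)](x)=\rf(x)\lambda_x(\rf)$, with multipliers
\begin{equation}\label{eq:lambda}
\lambda_x(\rf)=\sum_y\chn(y|x)\frac{q(y)}{[\chn\rf](y)}>0.
\end{equation}

A \emph{regress} is an infinite sequence $\eta_0,\eta_1,\dots$ of interior priors with $F(\eta_{i+1})=\eta_i$. Since $F$ is injective on $\intr\Delta$ (Lemma~\ref{lem:basic}), a regress is determined by $\eta_0$. The \emph{forever-hackable} priors, those at which a regress begins, thus form the set
\begin{equation}\label{eq:H}
\Hk=\bigcap_{n\ge0}F^n(\intr\Delta).
\end{equation}
We say that $q$ is \emph{hack-proof} if $\Hk$ is empty. As in \cite{AWS}, only interior priors are considered; a boundary fixed point can always be offered as its own justification.

\subsection{Where Can a Regress End?}

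\begin{theorem}\label{thm:limits}
Every regress converges exponentially fast. A state $s$ is the limit of some regress if and only if $s\in\Omega$ and
\begin{equation}\label{eq:limit}
\begin{aligned}
\lambda_x(s)&=1&&\text{whenever }s(x)>0,\\
\lambda_x(s)&>1&&\text{whenever }s(x)=0.
\end{aligned}
\end{equation}
The priors whose regress converges to such an $s$ form a countable union of $C^1$ submanifolds of dimension $d-|\supp s|$.
\end{theorem}
\begin{proof}
In outline, $\D$ cannot decrease along a regress. Convexity then bounds the distance to the limiting output by the weight on inputs whose limiting multiplier exceeds one, and this weight decays exponentially. The converse uses the strong unstable manifold of $s$. Details are in Appendix~\ref{app:limits}.
\end{proof}

We call the set $T=X\setminus\supp s$ of inputs dismissed by such a limit a \emph{destination}, and write $\Dest(\chn,q)$ for the family of destinations. So $q$ is hack-proof exactly when this family has no members.

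\begin{coro}\label{cor:dimension}
Let $\chn$ be injective. If $\Hk$ is nonempty, its dimension is the largest size of a destination. Moreover, $\Hk$ has positive measure in $\Delta$ if and only if some input $x$ can produce every output and satisfies
\[
\sum_yq(y)\frac{\chn(y|x')}{\chn(y|x)}>1\qquad\text{for all }x'\ne x.
\]
\end{coro}
\begin{proof}
Each support carries at most one fixed point, by Lemma~\ref{lem:basic}(iv). Hence $\Hk$ is a finite union of the sets in Theorem~\ref{thm:limits}. One of them has dimension $d-1$ exactly when a pure state $\delta_x\in\Omega$ satisfies Eq.~\eqref{eq:limit}.
\end{proof}

Thus, if every input of an injective channel rules out some output, almost every hacker is stopped after finitely many rounds. We now turn to the ones who remain.

\subsection{The Dismissal Complex}

The complements of covers form a simplicial complex, which we call the \emph{dismissal complex}:
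\begin{equation}
K_\chn=\{T\subseteq X:\ A_y\not\subseteq T\text{ for all }y\}.
\end{equation}
It contains the empty face and every destination. An input $x$ fails to be a vertex exactly when it has a \emph{private output}, that is, a $y$ with $A_y=\{x\}$.

Below, $H^k_c$ is \v{C}ech cohomology with compact supports and integer coefficients. Equivalently, it is the reduced \v{C}ech cohomology of the one-point compactification. As usual, $\widetilde H^{-1}(K)$ is $\mathbb Z$ for $K=\{\emptyset\}$ and zero otherwise.

\begin{theorem}\label{thm:topology}
For every channel $\chn$, evidence $q$ and $k\ge0$,
\begin{equation}
H^k_c(\Hk)\cong\widetilde H^{k-1}(K_\chn).
\end{equation}
In particular, if $\widetilde H^{k-1}(K_\chn)\ne0$, then $\dim\Hk\ge k$ whatever the evidence.
\end{theorem}
\begin{proof}
The update maps a certain polytope into itself. Shrinking the non-interior priors of this polytope to a point gives the suspension of $K_\chn$, up to homotopy. On that space $F$ is injective and homotopic to the identity, so its shrinking images all have the same cohomology. See Appendix~\ref{app:topology}.
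\end{proof}

One might hope that truthful evidence leaves the truth as the only belief that can be justified forever. This is rarely so.

\begin{coro}\label{cor:truth}
Let $\chn$ be injective and $q=\chn p$ with $p$ interior. Then $\Hk=\{p\}$ if and only if every input has a private output.
\end{coro}
\begin{proof}
If $\Hk=\{p\}$, Theorem~\ref{thm:topology} with $k=0$ gives $K_\chn=\{\emptyset\}$. Conversely, if $K_\chn=\{\emptyset\}$, every regress converges to the only interior fixed point, $p$. Since $\D(\eta_i)\ge0$ is nondecreasing and tends to zero, $\eta_0=p$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\coordinate (a) at (210:2.2);\coordinate (b) at (330:2.2);\coordinate (c) at (90:2.2);
\fill[cyan!20] ($(a)!.3333!(b)$)--($(a)!.6667!(b)$)--($(b)!.3333!(c)$)--($(b)!.6667!(c)$)--($(c)!.3333!(a)$)--($(c)!.6667!(a)$)--cycle;
\draw (a) node[left]{$\delta_1$}--(b) node[right]{$\delta_2$}--(c) node[above]{$\delta_3$}--cycle;
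\foreach \p/\r in {a/b,b/c,c/a}{
  \draw[very thick,red] (0,0)--($(\p)!.5!(\r)$);
  \draw[fill=white] ($(\p)!.5!(\r)$) circle (2pt);}
\fill (0,0) circle (2pt) node[above=2pt]{$p$};
\end{tikzpicture}
\caption{The trit noisy typewriter with uniform evidence. The priors in the open hexagon can be hacked once. Only those on the red tripod can be hacked forever. Identifying its three missing endpoints gives the suspension of $K_\chn$, which here consists of three points.}
\label{fig:tripod}
\end{figure}

For an example, take a noisy typewriter on $d\ge3$ symbols, in which $x$ produces $x$ or $x+1$ modulo $d$. Its dismissal complex is the independence complex of the $d$-cycle. Up to homotopy this is one sphere, or a wedge of two, of dimension $k-1$, where $k$ is the integer nearest to $d/3$ \cite{Kozlov}. Hence $\dim\Hk\ge k$ for all transition probabilities and all evidence.

Figure~\ref{fig:tripod} shows the case $d=3$ with transitions $1/2$ and uniform $q$. The limits are the center and the three edge midpoints. On the line $\rf(1)=\rf(2)$, the update sends $a=\rf(3)$ to $4a/(3+3a)$, a bijection of $(0,1/3)$. Near $(1/2,1/2,0)$ it multiplies $\rf(1)-\rf(2)$ by about $1/3$, so a regress converging there must lie on that line. Thus $\Hk$ is a tripod.

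\section{Can Evidence Stop Every Hacker?}\label{sec:eve}

Suppose now that the channel is given and Eve chooses $q$. By Theorem~\ref{thm:topology}, she cannot succeed unless $K_\chn$ has trivial reduced cohomology. The true obstruction is finer.

\subsection{Destinations as Critical Faces}

To \emph{dismantle} a complex, repeat the following move until no face remains, not even the empty one. Choose a face $T$ contained in at most one other remaining face, and delete $T$ together with that other face if there is one. The other face is necessarily of the form $T\cup\{x\}$. A face that is deleted alone is \emph{critical}.

Dismantlings are a way of writing discrete Morse functions \cite{Forman,Chari}, with the empty face included. A complex is \emph{collapsible} if it has a dismantling with no critical face. This agrees with the usual definition, since the last move then deletes a lone vertex together with $\emptyset$.

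\begin{theorem}\label{thm:morse}
If $\chn$ admits hack-proof evidence, then $K_\chn$ is collapsible. If $\chn$ is injective, then for every $q$ the destinations are exactly the critical faces of some dismantling of $K_\chn$.
\end{theorem}
\begin{proof}
Group the covers $S$ by the best fit to $q$ available from $\Delta_S$. Either a group contains the support of a limit, or its members pair off by adding and removing one input that the best fit does not use. Deleting the groups from worst fit to best dismantles $K_\chn$. See Appendix~\ref{app:morse}.
\end{proof}

For instance, the dunce hat is contractible but not collapsible \cite{Zeeman}. For a channel with this complex, Theorem~\ref{thm:topology} detects nothing, and yet some hacker survives every choice of evidence. Our main result shows that such channels exist, and that the complex places no further restriction on the destinations.

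\begin{theorem}\label{thm:universal}
Let $K$ be a finite simplicial complex with at least one vertex. There is an injective channel $\chn$ with $K_\chn=K$ such that, for every dismantling of $K$, some evidence $q$ makes $\Dest(\chn,q)$ equal to its family of critical faces. The channel has rational entries and can be computed in polynomial time from the list of faces of $K$.
\end{theorem}
\begin{proof}
We add one auxiliary input for each move that a dismantling might make. Each has a private output, so the complex is unchanged. The evidence encodes the order of the moves. It does so in such a way that the best fit on each cover is dominated by the auxiliary input of the move that deletes it. The construction is in Appendix~\ref{app:universal}.
\end{proof}

\begin{coro}\label{cor:collapsible}
A finite complex is the dismissal complex of a channel admitting hack-proof evidence if and only if it is collapsible. Deciding whether a given rational injective channel admits hack-proof evidence is NP-hard.
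\end{coro}
\begin{proof}
By Theorems~\ref{thm:morse} and~\ref{thm:universal}, collapsibility is necessary for every channel and sufficient for the channel of Theorem~\ref{thm:universal}. Deciding whether a three-dimensional complex, given by its list of faces, is collapsible is NP-complete \cite[Theorem 1]{Tancer}.
\end{proof}

\subsection{A Parity Criterion}

Although the general problem is hard, it has a short answer for a natural class of channels. Call $\chn$ \emph{totally balanced} if its inputs can be ordered so that, for every $x$, the sets
\begin{equation}\label{eq:chain}
A_y\cap\{x':x'\ge x\},\qquad\text{with }x\in A_y,
\end{equation}
form a chain under inclusion. The name is that of the corresponding zero patterns \cite{AF}. The class includes every channel whose sets $A_y$ are intervals. It also includes those whose sets $A_y$ are vertices and edges of a tree, as one sees by removing leaves.

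\begin{theorem}\label{thm:parity}
A totally balanced channel admits hack-proof evidence if and only if its number of covers is even. Such evidence can then be written down from the zero pattern and the smallest positive entry of the channel.
\end{theorem}
\begin{proof}
A collapsible complex has an even number of faces, so necessity follows from Theorem~\ref{thm:morse}. For sufficiency, an elimination of inputs computes the parity and selects a sequence of outputs. Eve gives these outputs geometrically increasing weights. See Appendix~\ref{app:parity}.
\end{proof}

\begin{coro}\label{cor:blur}
Let $\chn$ be a blur of width $k\ge2$, with inputs $1,\dots,d$, outputs $1,\dots,d+k-1$, and $\chn(y|x)>0$ exactly when $x\le y<x+k$. Whatever its positive entries, $\chn$ admits hack-proof evidence if and only if
\[
d\not\equiv1,2\pmod{k+1}.
\]
\end{coro}
\begin{proof}
The sets $A_y$ are intervals. A set is a cover when it contains $1$ and $d$ and its consecutive elements differ by at most $k$. The number of covers is therefore the coefficient of $z^{d-1}$ in $1/(1-z-\dots-z^k)$. Modulo two, this series is $(1+z)/(1+z^{k+1})$.
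\end{proof}

For $k=2$, the covers are counted by the Fibonacci numbers, and Eve can stop every hacker exactly when the number of pixels is divisible by three.

\section{Discussion}\label{sec:discussion}

\subsection{Consequences for the Bayes Phases}

For a strictly positive channel, $K_\chn$ is the boundary of a simplex and $\Hk=\intr\Delta$, in agreement with Theorem~\ref{thm:topology}. Even here the results add to \cite{AWS}. Theorem~\ref{thm:limits} proves convergence without invertibility and shows that it is exponential. It also decides which Bayes phases and separatrices are nonempty, including the borderline case in which a multiplier equals one, and gives their exact dimensions.

Theorem~\ref{thm:morse} constrains the phase diagram as a whole. Faces deleted together cancel in an alternating sum, so every injective channel satisfies
\begin{equation}
\sum_{T\in\Dest(\chn,q)}(-1)^{|T|}=\sum_{T\in K_\chn}(-1)^{|T|}.
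\end{equation}
In the strictly positive case this reads $c_1-c_2+c_3-\dots=1$, where $c_k$ counts the limits supported on $k$ inputs. It is a counterpart of Hofbauer's index theorem for saturated equilibria \cite{Hofbauer}. For four inputs and $q=\chn p$ with $p$ interior, the number of Bayes phases, minus the separatrix surfaces, plus the separatrix curves, is always two.

\subsection{Why Are Auxiliary Inputs Needed?}

Theorem~\ref{thm:universal} would be false if every input had to be a vertex of $K$. Let $K$ be the boundary of a triangle, so that a channel on its three vertices is strictly positive. Writing covers in place of faces, $K$ can be dismantled by the moves
\[
\{3\};\quad\{1\},\{1,3\};\quad\{2\},\{2,3\};\quad\{1,2\};\quad\{1,2,3\}.
\]
Suppose an injective channel had limits with exactly the supports $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$. The other four covers would have to be grouped as displayed, and Eq.~\eqref{eq:interval} would give $\lambda_3(\delta_1)\le1$ and $\lambda_3(\delta_2)\le1$. But $\lambda_3$ is convex, so no state supported on $\{1,2\}$ could satisfy Eq.~\eqref{eq:limit}.

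\subsection{What Rational Updating Cannot Remove}

Equation~\eqref{eq:H} can also be read forward. The set $\Hk$ consists of the interior beliefs that an honest agent might hold after arbitrarily many updates. Every other belief carries a bound on how long its holder can have been updating. Hack-proof evidence is evidence under which every interior belief carries such a bound. It cannot be of the form $\chn p$ with $p$ interior, since $p$ would be fixed.

\section{Conclusion}\label{sec:conclusion}

Once observations can exclude hypotheses, an endless regress of justifications is no longer guaranteed. Which beliefs admit one depends on the probabilities involved. The cohomology of that set depends only on which hypotheses exclude which observations, and no evidence can empty the set unless the dismissal complex collapses.

Our converse is a statement about complexes: for each collapsible complex we construct one channel on which Eve succeeds. We have not determined whether she succeeds on every channel with a collapsible complex, although Theorem~\ref{thm:parity} shows that she does on the totally balanced ones. We have also not classified the phase diagrams of strictly positive square channels, for which the condition of Theorem~\ref{thm:morse} is necessary but not sufficient.

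\appendix
\onecolumngrid
\section{Proofs}\label{app:proofs}

\subsection{Basic Properties of the Update}

The following facts are standard for matrix scaling and expectation--maximization. We prove them here because zero entries are allowed.

\begin{lemma}\label{lem:basic}
Let $\rf\in\Omega$, and let $S$ be a cover.
\begin{enumerate}
\item[(i)] $F(\rf)$ has the same support as $\rf$, and $[F(\rf)](A_y)\ge q(y)$ for every $y$.
\item[(ii)] $F$ maps $\intr\Delta$ diffeomorphically onto an open subset of $\intr\Delta$.
\item[(iii)] $\D(\rf)-\D(F(\rf))\ge D_{\mathrm{KL}}(F(\rf)\Vert\rf)$.
\item[(iv)] A state $s\in\Delta_S\cap\Omega$ minimizes $\D$ on $\Delta_S$ if and only if $\lambda_x(s)\le1$ for all $x\in S$. Minimizers exist, are fixed by $F$, and all have the same output, denoted $u_S$. Every fixed point minimizes $\D$ on the face spanned by its support.
\end{enumerate}
\end{lemma}
\begin{proof}
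Write $\mathcal R(x|y)=\chn(y|x)\rf(x)/[\chn\rf](y)$, so that $F(\rf)=\sum_yq(y)\mathcal R(\cdot|y)$.

(i) The multipliers are positive, and $\mathcal R(\cdot|y)$ is supported in $A_y$.

(ii) For $\rf(x)\propto e^{\theta_x}$, the vector $F(\rf)$ is the gradient of $\Psi(\theta)=\sum_yq(y)\log\sum_x\chn(y|x)e^{\theta_x}$. The Hessian of $\Psi$ in a direction $v$ is $\sum_yq(y)\operatorname{Var}_{\mathcal R(\cdot|y)}(v)$. It vanishes only if $v$ is constant on each $A_y$, and hence, by connectedness, on $X$. So the Hessian is positive definite on the hyperplane $\sum_x\theta_x=0$, and the gradient is an injective local diffeomorphism there.

(iii) We have $[\chn F(\rf)](y)/[\chn\rf](y)=\sum_x\mathcal R(x|y)\lambda_x(\rf)$. By Jensen's inequality,
\[
\D(\rf)-\D(F(\rf))\ge\sum_{x,y}q(y)\mathcal R(x|y)\log\lambda_x(\rf)=D_{\mathrm{KL}}(F(\rf)\Vert\rf).
\]

(iv) The function $\D$ is convex, lower semicontinuous, and finite somewhere on $\Delta_S$. Its derivative at $s$ in the direction $\delta_x-s$ is $1-\lambda_x(s)$. This gives existence and the criterion. Since $\sum_xs(x)\lambda_x(s)=1$, the criterion forces $\lambda_x(s)=1$ on $\supp s$, which says that $s$ is fixed. Finally, $\D$ is a strictly convex function of the output $\chn s$.
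\end{proof}

Put $\epsilon_0=\min\{1/d,\min_yq(y)\}$ and define the convex polytope
\begin{equation}\label{eq:N}
N=\{\rf\in\Delta:\ \rf(A_y)\ge\epsilon_0\text{ for all }y\}\subseteq\Omega.
\end{equation}
By (i), $F(\Omega)\subseteq N$. In particular, every regress lies in $N$, where all output probabilities are bounded away from zero.

\subsection{Proof for Theorem~\ref{thm:limits}}\label{app:limits}

\subsubsection*{The Outputs Converge}

This first step follows \cite{AWS}. Let $(\eta_i)$ be a regress. By Lemma~\ref{lem:basic}(iii), $\D(\eta_i)$ is nondecreasing, and it is bounded because $\eta_i\in N$. Hence $D_{\mathrm{KL}}(\eta_i\Vert\eta_{i+1})\to0$, and Pinsker's inequality gives $\|\eta_i-\eta_{i+1}\|\to0$. Since $F$ is continuous on $N$, every accumulation point is fixed.

By Lemma~\ref{lem:basic}(iv), every accumulation point of $\chn\eta_i$ is one of the finitely many outputs $u_S$. A bounded sequence with vanishing steps and finitely many accumulation points converges. So $\chn\eta_i\to u$ for some $u>0$, and $\D(\eta_i)\le D_{\mathrm{KL}}(q\Vert u)$ for all $i$.

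\subsubsection*{The Priors Converge Exponentially}

Let $\lambda_x^*=\sum_y\chn(y|x)q(y)/u(y)=\lim_i\lambda_x(\eta_i)$. From
\begin{equation}\label{eq:product}
\eta_i(x)=\eta_0(x)\prod_{l=1}^i\lambda_x(\eta_l)^{-1}
\end{equation}
we get $\eta_i(x)^{1/i}\to1/\lambda^*_x$. Since $\eta_i(x)\le1$, every $\lambda_x^*$ is at least one. Let $T=\{x:\lambda_x^*>1\}$, and fix $\rho>1$ with $\rho^2<\lambda^*_x$ for all $x\in T$. Then $\eta_i(x)=o(\rho^{-2i})$ for $x\in T$.

On $(0,1]^Y$, the Hessian of $v\mapsto-\sum_yq(y)\log v(y)$ is at least $q_{\min}=\min_yq(y)$ times the identity. Expanding around $u$ gives
\begin{equation}\label{eq:strong}
0\ge\D(\eta_i)-D_{\mathrm{KL}}(q\Vert u)
\ge-\sum_{x\in T}(\lambda_x^*-1)\eta_i(x)+\frac{q_{\min}}2\|\chn\eta_i-u\|^2.
\end{equation}
Thus $\|\chn\eta_i-u\|=o(\rho^{-i})$. For $x\notin T$ it follows that $\lambda_x(\eta_i)=1+o(\rho^{-i})$, so the product in Eq.~\eqref{eq:product} converges to a \emph{positive} number, with error $o(\rho^{-i})$. Therefore
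\begin{equation}\label{eq:rate}
\|\eta_i-s\|=o(\rho^{-i})
\end{equation}
for a state $s\in N$ whose zero set is exactly $T$. Since $\lambda_x(s)=\lambda_x^*$, this state satisfies Eq.~\eqref{eq:limit}. If $T$ is empty, Eq.~\eqref{eq:strong} gives $\chn\eta_i=u$ for all $i$, and the regress is constant.

\subsubsection*{Every Such State Is a Limit}

Let $s\in\Omega$ satisfy Eq.~\eqref{eq:limit}, with support $S$ and zero set $T$. If $T$ is empty, the constant regress is the only one converging to $s$, and we are done. Otherwise choose $\rho$ as above.

We use the local strong unstable manifold theorem, obtained from \cite[Theorem 5.1]{HPS} by a cutoff. Let $s$ be a fixed point of a smooth map, which need not be invertible. Suppose that no eigenvalue of the derivative at $s$ has modulus $\rho>1$, and let $E$ be the spectral subspace of the eigenvalues of larger modulus. Then there are arbitrarily small $C^1$ open discs $W$ through $s$, tangent to $E$, with two properties. Every point of $W$ has a backward orbit in $W$ converging to $s$. Every backward orbit satisfying Eq.~\eqref{eq:rate} eventually lies in $W$.

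The formula for $F$ extends smoothly to a neighborhood of $s$ in the affine hull of $\Delta$, with positive multipliers. Its derivative at $s$ is
\[
[F'(s)v](x)=\lambda_x(s)v(x)-s(x)\sum_{x'}G_{xx'}v(x'),
\qquad
G_{xx'}=\sum_y\frac{q(y)\chn(y|x)\chn(y|x')}{[\chn s](y)^2}.
\]
The tangent space of $\Delta_S$ is invariant, and there the derivative is a restriction of $I-\operatorname{diag}(s)G_{SS}$. The matrix $\operatorname{diag}(s)G_{SS}$ is similar to a positive semidefinite matrix. It is also nonnegative with column sums $\lambda_{x'}(s)=1$. So the eigenvalues of $F'(s)$ along $\Delta_S$ lie in $[0,1]$. On the quotient, with coordinates $(v(x))_{x\in T}$, the derivative is diagonal with entries $\lambda_x(s)>\rho$.

Hence $E$ has dimension $|T|$ and is complementary to the tangent space of $\Delta_S$. For small $W$, the numbers $(\rf(x))_{x\in T}$ are coordinates on $W$. So $W^+=W\cap\intr\Delta$ is a nonempty open subset of $W$. Near $s$ the map $F$ preserves the sign of every coordinate, so backward orbits in $W$ that start in $W^+$ stay interior. Together with Eq.~\eqref{eq:rate}, this shows that the priors whose regress converges to $s$ are exactly
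\[
\bigcup_{n\ge0}F^n(W^+).
\]
By Lemma~\ref{lem:basic}(ii), each $F^n(W^+)$ is a $C^1$ submanifold of dimension $|T|$.
\hfill$\square$

\subsection{Proof for Theorem~\ref{thm:topology}}\label{app:topology}

\subsubsection*{A Model of the Suspension}

Let $N$ be as in Eq.~\eqref{eq:N}, and let $N_0=N\setminus\intr\Delta$. This is the union of the faces $N_x=\{\rf\in N:\rf(x)=0\}$ of the polytope $N$. The intersection $\bigcap_{x\in T}N_x$ is nonempty exactly when $T\in K_\chn$. Indeed, if $A_y\subseteq T$, no point of $N$ vanishes on $T$. If $T\in K_\chn$, the uniform distribution on $X\setminus T$ gives every $A_y$ weight at least $1/d$.

By the nerve theorem \cite{Bjorner}, a finite union of convex polytopes is homotopy equivalent to the complex of its subfamilies with nonempty intersection. So $N_0\simeq K_\chn$. Let $Z=N/N_0$, with base point $*$, which is an added isolated point if $N_0$ is empty. Since $N$ is contractible,
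\begin{equation}\label{eq:suspension}
\widetilde H^k(Z)\cong H^k(N,N_0)\cong\widetilde H^{k-1}(K_\chn).
\end{equation}

\subsubsection*{Passing to the Limit}

By Lemma~\ref{lem:basic}(i), the maps $\rf\mapsto(1-\tau)\rf+\tau F(\rf)$, for $0\le\tau\le1$, send $N$ into itself and preserve supports. So $F$ induces a continuous map $f:Z\to Z$ homotopic to the identity. Only $*$ is sent to $*$, and Lemma~\ref{lem:basic}(ii) then shows that $f$ is injective.

Since $Z$ is compact Hausdorff, $f^n$ is a homeomorphism from $Z$ onto $Z_n=f^n(Z)$. Under these homeomorphisms the inclusion $Z_{n+1}\subseteq Z_n$ becomes $f$, so it induces an isomorphism in cohomology. The \v{C}ech cohomology of a decreasing intersection of compact Hausdorff spaces is the direct limit of their cohomologies \cite{Spanier}. Therefore $\bigcap_nZ_n$ has the cohomology of $Z$.

Finally, $F(\intr\Delta)\subseteq N\setminus N_0\subseteq\intr\Delta$, so $\bigcap_nZ_n=\Hk\cup\{*\}$. This compact Hausdorff space is the one-point compactification of $\Hk$, and Eq.~\eqref{eq:suspension} gives the isomorphism. The dimension bound holds because $H^k_c$ vanishes above the covering dimension.
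\hfill$\square$

\subsection{Proof for Theorem~\ref{thm:morse}}\label{app:morse}

\subsubsection*{Grouping the Covers}

Put two covers $S,S'$ in the same \emph{group} if $u_S=u_{S'}$. Consider a group with common output $u$. The multipliers $\lambda_x$ are the same at all states with output $u$, so we may define
\[
\bar B=\{x:\lambda_x\le1\},\qquad
Q=\{s\in\Delta_{\bar B}:\chn s=u\},\qquad
B=\bigcup_{s\in Q}\supp s.
\]
By Lemma~\ref{lem:basic}(iv), the group consists exactly of the sets $S\subseteq\bar B$ for which $\Delta_S$ meets $Q$. There are two cases.

If $B\ne\bar B$, choose $x\in\bar B\setminus B$. Every point of $Q$ vanishes at $x$, so the group splits into pairs $\{S,S\cup\{x\}\}$ with $x\notin S$.

If $B=\bar B$, convexity of $Q$ gives a point $s\in Q$ with support $\bar B$. It satisfies Eq.~\eqref{eq:limit}, so $X\setminus B$ is a destination. Every destination arises in this way. Indeed, a state satisfying Eq.~\eqref{eq:limit} minimizes $\D$ on the face of its support $S$, and the group of $S$ has $B=\bar B=S$.

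When $q$ is hack-proof, the second case never occurs. When $\chn$ is injective, $Q$ is a single point $s$, and the group is the interval
\begin{equation}\label{eq:interval}
\bigl\{S:\ \supp s\subseteq S\subseteq\{x:\lambda_x(s)\le1\}\bigr\}.
\end{equation}
The destinations are then exactly the complements of the covers that form a group on their own. In both situations we have partitioned the covers into \emph{blocks}: pairs, and one singleton for each destination.

\subsubsection*{Ordering the Blocks}

Let $w(S)=\min_{\Delta_S}\D$, which is constant on groups. If $S'\subseteq S$ are covers, then $w(S')\ge w(S)$. If equality holds, a minimizer on $\Delta_{S'}$ is also one on $\Delta_S$, so $S'$ and $S$ lie in the same group.

List the groups by decreasing $w$, breaking ties arbitrarily. Within a group, list the pairs $\{S,S\cup\{x\}\}$ by increasing $|S|$. Let $\bar S$ be the largest member of a block, and let $S'\subseteq\bar S$ be a cover outside that block. Either $w(S')>w(\bar S)$, or $S'$ lies in the same group and $S'\setminus\{x\}\subsetneq\bar S\setminus\{x\}$. In both cases the block of $S'$ comes earlier.

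Now delete the complements of the covers in this order. When a block is reached, the face $X\setminus\bar S$ is contained in no other remaining face, except for its partner if the block is a pair. This is a dismantling of $K_\chn$, and its critical faces are the destinations.
\hfill$\square$

\subsection{Proof for Theorem~\ref{thm:universal}}\label{app:universal}

We first build the channel. For a given dismantling we then choose evidence, not yet of full support, whose best fits can be computed exactly. A perturbation finishes the proof.

\subsubsection*{The Channel}

Let $V$ be the vertex set of $K$, and let $n=|V|$. Let $J$ be the set of all pairs $j=(B_j,\bar B_j)$ with
\[
B_j\subseteq\bar B_j\subseteq V,\qquad|\bar B_j\setminus B_j|\le1,\qquad V\setminus B_j\in K.
\]
The pair $j$ stands for the move that deletes the faces $V\setminus\bar B_j$ and $V\setminus B_j$. These coincide when the move deletes a critical face. Put $m=|J|\le(n+1)|K|$ and
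\[
\alpha=\frac1{n+1},\qquad M=2m,\qquad P=(n+1)M,\qquad c=3mP,\qquad t=\frac1{8c^2}.
\]
For $j\in J$ and $x\in V$, define
\[
g_j(x)=\begin{cases}0,&x\in B_j,\\-1,&x\in\bar B_j\setminus B_j,\\M,&x\notin\bar B_j,\end{cases}
\qquad r_j(x)=1+tg_j(x)\ge\frac12,\qquad z_j=1-\frac{\alpha|B_j|}2>0.
\]
We write $g_j(A)=\sum_{x\in A}g_j(x)$.

The inputs are $X=V\sqcup J$. There are \emph{main outputs} $y_x$ for $x\in V$ and $y_l$ for $l\in J$. For $x'\in V$ and $k\in J$, their unnormalized rows are
\begin{align*}
L(y_x|x')&=\delta_{xx'},&
L(y_x|k)&=\frac{\alpha}{z_k}\left(\frac1{r_k(x)}-\frac12\mathbf 1[x\in B_k]\right)>0,\\
L(y_l|x')&=0,&
L(y_l|k)&=\frac{1+ct\,\delta_{lk}}{z_k}.
\end{align*}
Add one output whose row is the indicator of $\{k\}$ for each $k\in J$. Add another whose row is the indicator of $A$ for each minimal nonface $A\subseteq V$ of $K$; there are at most $n|K|$ of these. Divide all rows by one integer larger than every column sum. Finally, add an output that receives the remaining probability from each input. This defines $\chn$, with rational entries, in polynomial time.

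The last row is strictly positive, so $\chn$ is connected. The private outputs determine the coordinates in $J$, and the outputs $y_x$ then determine those in $V$, so $\chn$ is injective. The covers are the sets $S\cup J$ with $S\subseteq V$ and $V\setminus S\in K$. Hence $K_\chn=K$.

\subsubsection*{Encoding a Dismantling in the Evidence}

Fix a dismantling. Let $h_j\in\{1,\dots,m\}$ be the position of the move $j$ if it is used, and let $h_j=0$ otherwise. After a used move $j$, no remaining face contains $V\setminus\bar B_j$. Consequently,
\begin{equation}\label{eq:later}
h_k>h_j\ge1\quad\Longrightarrow\quad B_k\not\subseteq\bar B_j.
\end{equation}
Set $\omega_k=(g_k(V)+h_k+\beta)/c$, with $\beta$ chosen so that $\sum_{k\in J}\omega_k=1$. Since $|g_k(V)+h_k|\le P$, we have $\beta\ge2P$, and every $\omega_k$ is positive. Let
\[
q_0(y_x)=\alpha,\qquad q_0(y_l)=\alpha\omega_l,
\]
with $q_0=0$ on the other outputs, and let $q_1$ be uniform on those other outputs. For $a=0,1$, put
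\[
\ell_a(\rf)=-\sum_{y\in\supp q_a}q_a(y)\log[\chn\rf](y)\ \in[0,\infty].
\]

\subsubsection*{The Best Fits for $q_0$}

Fix a used move $j$. Let $\rf_j$ give weight $\alpha/2$ to each $x\in B_j$ and weight $z_j$ to the input $j$. We claim that $\rf_j$ is the unique minimizer of $\ell_0$ on $\Delta_{B_j\cup J}$.

By construction, $[L\rf_j](y_x)=\alpha/r_j(x)$ and $[L\rf_j](y_l)=1+ct\,\delta_{lj}$. Let $\lambda^0$ denote the multipliers \eqref{eq:lambda} for $q_0$ at $\rf_j$, summed over the main outputs. They are unaffected by the normalization of the rows. For $x\in V$ we get $\lambda^0_x=r_j(x)$. For $k\in J$, using $z_k/\alpha=n+1-|B_k|/2$, we get
\begin{equation}\label{eq:aux}
\frac{z_k}{\alpha}(\lambda_k^0-1)
=\sum_{x\in V}\left(\frac{r_j(x)}{r_k(x)}-1\right)-\frac t2\,g_j(B_k)
+\sum_{l\in J}\omega_l\left(\frac{1+ct\,\delta_{lk}}{1+ct\,\delta_{lj}}-1\right).
\end{equation}
This vanishes for $k=j$. For $k\ne j$, the last sum is
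\[
ct\,\omega_k-\frac{ct}{1+ct}\,\omega_j\le ct(\omega_k-\omega_j)+c^2t^2,
\]
while each term of the first sum satisfies
\[
\frac{r_j}{r_k}-1=t(g_j-g_k)-t^2\,\frac{g_k(g_j-g_k)}{r_k}\le t(g_j-g_k)+4M^2t^2.
\]
The quadratic terms total at most $(4nM^2+c^2)t^2\le2c^2t^2=t/4$. Substituting the definition of $\omega$, the sums $g_j(V)$ and $g_k(V)$ cancel, and
\begin{equation}
\frac{z_k}{\alpha}(\lambda_k^0-1)\le t\left[h_k-h_j-\frac12g_j(B_k)\right]+\frac t4.
\end{equation}
If $h_k<h_j$, the bracket is at most $-1+1/2$, since $g_j(B_k)\ge-1$. If $h_k>h_j$, Eq.~\eqref{eq:later} gives $g_j(B_k)\ge M-1$, and the bracket is at most $(m-1)-(2m-1)/2=-1/2$. Therefore $\lambda^0_k<1$ for every $k\in J\setminus\{j\}$, while $\lambda^0=1$ on $B_j\cup\{j\}$.

By convexity, every $\rf\in\Delta_{B_j\cup J}$ satisfies
\[
\ell_0(\rf)\ge\ell_0(\rf_j)+\sum_{k\in J\setminus\{j\}}(1-\lambda^0_k)\rf(k).
\]
So $\rf_j$ is a minimizer, and every minimizer is supported in $B_j\cup\{j\}$. By strict convexity of $-\log$, all minimizers give the main outputs the same probabilities. On this support, the output $y_j$ determines $\rf(j)$, and the outputs $y_x$ determine the other coordinates. This proves the claim.

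\subsubsection*{Passing to Full Support}

Let $q=(1-\epsilon)q_0+\epsilon q_1$ with $0<\epsilon<1$. Up to a constant, $\D=(1-\epsilon)\ell_0+\epsilon\ell_1$. For a used move $j$, let $s_j^\epsilon$ minimize $\D$ on $\Delta_{B_j\cup J}$. For any $\rf$ with support $B_j\cup J$, both $\ell_a(\rf)$ are finite, and
\[
(1-\epsilon)\ell_0(s_j^\epsilon)\le(1-\epsilon)\ell_0(\rf)+\epsilon\ell_1(\rf).
\]
Letting $\epsilon\to0$ and then $\rf\to\rf_j$ gives $\limsup_{\epsilon\to0}\ell_0(s^\epsilon_j)\le\ell_0(\rf_j)$. Lower semicontinuity and the claim now imply $s_j^\epsilon\to\rf_j$.

The support of $s_j^\epsilon$ is a cover, so it contains $J$. For small $\epsilon$ it is therefore exactly $B_j\cup J$, and the multipliers equal one on this set. An input $x\in V$ can produce only $y_x$, outputs of minimal nonfaces, and the last output. All of these have positive probability under $\rf_j$, because $B_j$ meets every nonface. Hence the multipliers for $q$ satisfy
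\[
\lambda_x(s_j^\epsilon)\longrightarrow r_j(x)\qquad\text{for }x\in V.
\]
This limit is below one on $\bar B_j\setminus B_j$ and above one on $V\setminus\bar B_j$.

Choose $\epsilon$ small enough for all used moves at once. By Eq.~\eqref{eq:interval}, the group of $B_j\cup J$ is exactly $\{B_j\cup J,\ \bar B_j\cup J\}$. The dismantling deletes every face, so these are all the groups. The groups with one member correspond to its critical faces, and by Appendix~\ref{app:morse} these are the destinations.
\hfill$\square$

\subsection{Proof for Theorem~\ref{thm:parity}}\label{app:parity}

Necessity was shown in the main text. Suppose that the number of covers is even, and order the inputs as in Eq.~\eqref{eq:chain}.

\subsubsection*{An Elimination That Preserves Parity}

Start with $X_1=X$ and $Y_1=Y$. At stage $j$, stop if $X_j$ is empty. Otherwise let $x_j=\min X_j$, and stop if no $y\in Y_j$ has $x_j\in A_y$. If there are such outputs, their sets $A_y\cap X_j$ form a chain. Choose one of them, $y_j$, for which this set is smallest, and put
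\[
C_j=A_{y_j}\cap X_j,\qquad X_{j+1}=X_j\setminus C_j,\qquad Y_{j+1}=\{y\in Y_j:x_j\notin A_y\}.
\]
Call the outputs in $Y_j\setminus Y_{j+1}$ other than $y_j$ the \emph{light} outputs of stage $j$. Each of them has $A_y\supseteq C_j$. Say that the procedure stops at stage $n+1$.

Let $\nu_j$ count the subsets of $X_j$ that meet $A_y$ for every $y\in Y_j$. For $j\le n$, those that meet $C_j\setminus\{x_j\}$ pair off by adding and removing $x_j$. The others must contain $x_j$. They are exactly the sets $\{x_j\}\cup S'$ with $S'$ counted by $\nu_{j+1}$. So $\nu_j\equiv\nu_{j+1}\pmod2$, and $\nu_{n+1}$ is even.

If $X_{n+1}$ and $Y_{n+1}$ were both empty, we would have $\nu_{n+1}=1$. Hence one of the following holds:
\begin{enumerate}
\item[(a)] $X_{n+1}$ is nonempty, and $x_{n+1}\notin A_y$ for all $y\in Y_{n+1}$;
\item[(b)] $X_{n+1}$ is empty, and $Y_{n+1}$ is not.
\end{enumerate}

\subsubsection*{The Evidence}

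Let $a$ be the smallest positive entry of $\chn$, and let $R=4/a$. With $\kappa$ a normalizing constant, set
\[
q(y)=\begin{cases}\kappa,&y\text{ light},\\ \kappa R^j,&y=y_j,\ 1\le j\le n,\\ \kappa R^{n+1},&y\in Y_{n+1}.\end{cases}
\]
Suppose that $q$ is not hack-proof. By Theorem~\ref{thm:limits}, there is a fixed point $s$ with $\lambda_x(s)\ge1$ for every $x$. Lemma~\ref{lem:basic}(i) gives $s(A_y)\ge q(y)$ for every $y$.

Call $y$ \emph{tight} if $s(A_y)\le q(y)/a$. Every input $x$ can produce a tight output. Indeed, $\lambda_x(s)$ is an average of the ratios $q(y)/[\chn s](y)$ over the outputs with $x\in A_y$. For one of these outputs, then, $q(y)\ge[\chn s](y)\ge a\,s(A_y)$.

\subsubsection*{The Contradiction}

For $1\le j\le n+1$, if $y_1,\dots,y_{j-1}$ are tight, then
\begin{equation}\label{eq:removed}
s(X\setminus X_j)\le\sum_{i=1}^{j-1}\frac{\kappa R^i}a\le\frac{2\kappa R^{j-1}}a=\frac{\kappa R^j}2.
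\end{equation}
We show by induction on $j\le n$ that $y_j$ is tight and that the light outputs of stage $j$ are not. By Eq.~\eqref{eq:removed},
\[
s(C_j)\ge q(y_j)-s(X\setminus X_j)\ge\frac{\kappa R^j}2>\frac\kappa a.
\]
So no light output of stage $j$ is tight. Now consider a tight output that $x_j$ can produce. It is not in $Y_{j+1}$, by the definition of that set. It is not a light output of any stage up to $j$. It is not $y_i$ with $i<j$, since $A_{y_i}$ is disjoint from $X_{i+1}$. It must therefore be $y_j$, which completes the induction.

In case (a), the same reasoning leaves no tight output that $x_{n+1}$ can produce. In case (b), Eq.~\eqref{eq:removed} with $j=n+1$ gives $1=s(X)\le q(y)/2$ for any $y\in Y_{n+1}$. Both are impossible, so $q$ is hack-proof.
\hfill$\square$

\end{document}
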